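# The Exact Value of an Error-Prone Exposure: A Control Variates Equivalence for General Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Control variates use an error-prone exposure to reduce the variance of regular estimators of causal effects. We determine what such an exposure is worth for general inferential tasks, including tests, confidence intervals, treatment decisions and irregular estimation. Suppose that $m$ of $n$ records are validated at random, and that the true and error-prone exposures have squared conditional correlation $R^2$. We show that the study is equivalent to one with no error-prone exposure and $(1+o(1))N$ validated records, where $1/N=(1-R^2)/m+R^2/n$. The entire distribution of any procedure in the second study can be reproduced in the first, and under a least favorable error mechanism the reverse holds too. The result needs no smoothness and is uniform in the sample size. It applies to procedures with $k$ possible outputs, in any model of radius $\delta$, when $\delta\log k\to0$, and this condition is sharp. A small pilot sample extends the gain to global models. We also treat adaptive multi-wave validation, and show that the gain can vanish when validation probabilities are known only approximately.

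*Keywords:* Causal inference, Comparison of experiments, Control variates, Measurement error, Two-phase sampling, Validation data

## 1 Introduction

Studies of electronic health records often have an inaccurate exposure for every patient and an accurate one for the few whose charts were reviewed. At the Vanderbilt Comprehensive Care Clinic (VCCC), for example, a prior AIDS-defining event was misrecorded for about one patient in ten (Barnatchez et al., 2024). Chart review is expensive, so investigators need to know how many reviews the inaccurate records can replace.

For a proportion, Tenenbein (1970) gave the answer. Validating $m$ of $n$ records yields the asymptotic variance of $N$ accurate records, where

$$\frac1N=\frac{1-R^2}{m}+\frac{R^2}{n}\tag{1}$$

and $R$ is the correlation between the two measurements. Robins, Rotnitzky and Zhao (1994) developed the corresponding theory for pathwise differentiable parameters. For average treatment effects, Kennedy (2020) and Barnatchez et al. (2025) give efficient estimators, and Barnatchez et al. (2024) give a simple control variates estimator that needs no measurement error model. Related gains underlie prediction-powered inference (Angelopoulos et al., 2023) and its extension to nondegenerate $U$-statistics (Wang et al., 2026).

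These results compare asymptotic variances of regular estimators. Many causal analyses fall outside that setting. Examples are nonparametric tests of effect heterogeneity, intervals for a conditional effect, and estimation of an average effect when the nuisance functions are too rough for root-$n$ inference. Even a finite-sample variance comparison would not determine the power of a test or the coverage of an interval. Barnatchez et al. (2024) call for methods that carry over across estimands and study designs. A basic question behind that call is whether the value of the error-prone exposure carries over at all.

We show that it does, and that (1) is the exact value. Our main result compares the attainable *distributions* of arbitrary procedures, in both directions. It therefore identifies the optimal risk with misclassification in terms of the optimal risk without it, even when neither is known. The proof applies control variates to the probabilities of a randomized decision rule. The correction has negative weights, so it need not return probabilities. We show that it does when the rule is optimal under a small entropy penalty, and that the variance reduction keeps this penalty from growing.

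Section 2 describes the setting. Section 3 states the equivalence and treats complex validation schemes. Section 4 shows that the restriction on the number of outputs is sharp. Section 5 illustrates the formulas with the VCCC error rates, and Section 6 discusses limitations. All proofs are in Web Appendix A.

## 2 Problem Setting

### 2.1 Data and Notation

Let $(W_i,A_i,A_i^*)$, $i=1,\dots,n$, be independent draws from a law $P\in\mathcal P$. Here $W=(X,Y)$ contains the covariates and outcome, $A\in\{0,1\}$ is the true exposure, and $A^*\in\{0,1\}$ is its error-prone measurement. Write

$$q_P(a,a^*\mid w)=P(A=a,A^*=a^*\mid W=w),\qquad p_P(w)=P(A=1\mid W=w).$$

Errors may depend on both $X$ and $Y$. We fix versions of these functions at every $w$, and assume that the laws of $W$ have a common $\sigma$-finite dominating measure. Moments of a single record are always conditional on $W=w$.

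We compare two studies. Both observe every $W_i$.

- The **validation study** $\mathsf V(\kappa)$ also observes $(A_i^*,S_i,S_iA_i)$, where $S_i$ is Bernoulli with known probability $\kappa(W_i,A_i^*)>0$.
- The **benchmark study** $\mathsf B(\lambda)$ has no error-prone exposure. It observes $(S_i,S_iA_i)$, where $S_i$ is Bernoulli with known probability $\lambda(W_i)$.

A study may also run in $D$ waves. The records are then split in advance into $D$ batches. Before each batch, the analyst chooses its sampling rule from a finite menu, using all the $W_i$ and the data from earlier batches. A fixed design has one wave and a menu with one entry.

A *procedure* is a possibly randomized rule for making these choices and a final decision. Its *output* $J$ lists the choices and the decision, and has $k$ possible values.

**Definition 1.** A study $\mathsf E$ *reproduces* a study $\mathsf E'$ within $\Delta$ over $\mathcal P$ if, for every procedure $J'$ in $\mathsf E'$ with $k$ outputs, there is a procedure $J$ in $\mathsf E$ such that

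$$\sup_{P\in\mathcal P}\ \sup_{F}\ |P(J\in F)-P(J'\in F)|\le\Delta .$$

For fixed designs this is Le Cam's comparison by $k$-decision problems (Torgersen, 1991). Reproduction preserves level, power, coverage and all risks for losses in $[0,1]$ simultaneously, up to $\Delta$.

### 2.2 Causal Targets

Under consistency, positivity and unconfoundedness, average and conditional effects and optimal treatment rules are functionals of the law of $(W,A)$. We allow any loss $L(j,P)\in[0,1]$ that depends on $P$ through that law. Let $\mathcal R(\mathsf E)$ be the minimax risk of study $\mathsf E$.

A test has $k=2$. A bounded estimate or interval reported to precision $n^{-C}$ has $\log k=O(\log n)$.

The value of $A^*$ depends on the population, so an exact answer must be local, as a semiparametric efficiency bound is.

**Assumption 1 (Reference law).** $q_0(a,a^*\mid w)$ is a conditional law whose four entries are at least $c>0$. The subscript $0$ denotes quantities computed under it.

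**Assumption 2 (Local model).** $\mathcal P_0$ is any set of laws of $(W,A)$ with $\sup_w|p_P(w)-p_0(w)|\le\delta$. The model $\mathcal P$ consists of all their extensions to $(W,A,A^*)$ with $|q_P/q_0-1|\le\eta$, where $0<2\delta/c\le\eta\le1/2$.

Neither assumption imposes smoothness, limits the dimension, or localizes the law of $W$. The radius $\delta$ is not tied to $n$. Theorem 3 gives a version without a reference law.

## 3 Methods

### 3.1 General Framework

Consider two studies $\mathsf E$ and $\mathsf E'$ with the same batches and with menus matched entry by entry. Besides $W$, a record yields $O$ in the first study and $O'$ in the second, each in a finite set. Suppose that, for every function of $O'$, there is a function of $O$ with the same mean and slightly smaller variance. The next theorem turns this property of one record into a statement about arbitrary procedures.

**Theorem 1.** *Let $0<\eta<1$ and $\epsilon>0$. Suppose that for every $w$ and menu entry there is a linear map $\Gamma$, from functions of $O'$ to functions of $O$, with $\Gamma1=1$. Suppose that, for all $P,\tilde P\in\mathcal P$ and all $f$:*

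1. *$\mathbb E_P\Gamma f=\mathbb E_Pf$;*
2. *$\operatorname{Var}_P\Gamma f\le(1-\eta)\operatorname{Var}_Pf$;*
3. *$\max|\Gamma f|\le K\max|f|$;*
4. *$P(O'=o\mid w)\le e^{\epsilon}\tilde P(O'=o\mid w)$ for every $o$.*

*Then, for every $n$, study $\mathsf E$ reproduces $\mathsf E'$ over $\mathcal P$ within $8KD\epsilon\log k/\eta$.*

The proof replaces the records one at a time. Ordinary replacement arguments incur an error for each record. Here no replacement increases the penalized Bayes risk, so the penalty is paid only once and the bound is free of $n$. Condition 4 concerns only the study being reproduced.

### 3.2 Obtaining the Control Variate

For a working prediction $h(w,a^*)\in[0,1]$, define

$$\hat A=\frac{S}{\kappa}A-\Big(\frac S\kappa-1\Big)h .\tag{2}$$

The second term is a mean-zero control variate. For any $h$,

$$\mathbb E_P\hat A=p_P,\qquad \operatorname{Var}_P\hat A=\operatorname{Var}_PA+\mathbb E_P\{(\kappa^{-1}-1)(A-h)^2\}.\tag{3}$$

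Under $q_0$ the best choice is $h_0=\mathbb E_0(A\mid A^*,W)$. Put $v=\{h_0(1-h_0)\}^{1/2}$. The resulting variance and *effective validation rate* are

$$\sigma_0^2=\operatorname{Var}_0h_0+\mathbb E_0(v^2/\kappa),\qquad \lambda_0(w)=\frac{p_0(1-p_0)}{\sigma_0^2}.\tag{4}$$

Let $R^2=\operatorname{Var}_0h_0/\{p_0(1-p_0)\}$, the squared conditional correlation of $A$ and $A^*$. If $\kappa=\rho$ is constant, then $1/\lambda_0=(1-R^2)/\rho+R^2$. This is (1) with $m=n\rho$ and $N=n\lambda_0$.

### 3.3 Theoretical Results

**Theorem 2 (Exact value of the error-prone exposure).** *Under Assumptions 1 and 2, let*

$$\lambda^-=(1-\eta)^3\lambda_0,\qquad\lambda^+=(1-\eta)^{-3}\lambda_0,\qquad\Delta=\frac{24\,\delta\log k}{c^3\eta}.$$

*The following hold for every $n$ and every $\kappa$, with $\lambda^+\le1$ assumed wherever it appears.*

1. *$\mathsf V(\kappa)$ reproduces $\mathsf B(\lambda^-)$ within $\Delta$ over $\mathcal P$.*
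2. *Each law in $\mathcal P_0$ has a least favorable extension in $\mathcal P$ such that, over these extensions, $\mathsf B(\lambda^+)$ reproduces $\mathsf V(\kappa)$ within $\Delta$.*
3. *For every loss as in Section 2.2,*

$$\mathcal R\{\mathsf B(\lambda^+)\}-\Delta\ \le\ \mathcal R\{\mathsf V(\kappa)\}\ \le\ \mathcal R\{\mathsf B(\lambda^-)\}+\Delta .$$

If $\delta\log k\to0$, take $\eta=(\delta\log k)^{1/2}$. Then $\Delta\to0$ and $\lambda^\pm/\lambda_0\to1$. The validation fraction may tend to zero at any speed, and for tests $\delta$ may tend to zero arbitrarily slowly. Thus local detection boundaries, optimal power and optimal coverage at a given width transfer from the benchmark, with the sharp constant in the number of validated records.

The gain does not require a known reference law. Suppose that $W$ has density at least $c$ on $[0,1]^d$, or on finitely many copies of it to allow discrete coordinates. Suppose that $p_P\in[c,1-c]$ lies in a fixed Hölder ball of any exponent $\alpha\in(0,1]$.

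**Theorem 3 (Global models).** *In this setting, let $0<\gamma\le1$ and suppose that one of the following holds throughout the model:*

*(a) $P(A\ne A^*\mid W)\le\gamma\operatorname{Var}_P(A\mid W)$, and the error mechanism is otherwise arbitrary;*

*(b) the entries of $q_P$ are at least $c$ and lie in the Hölder ball, and $1-R_P^2(w)\le\gamma$ for all $w$.*

*Put $1/\lambda=\gamma/\rho+1-\gamma$, and fix $\eta\in(0,1)$. Add to $\mathsf V(\rho)$ an independent pilot of $m_0$ validated records. For $m_0$ above a threshold depending only on the class and $\eta$, this study reproduces $\mathsf B\{(1-\eta)^2\lambda\}$ over the whole model within*

$$\frac{C\log k}{\gamma\eta}\Big(\frac{\log m_0}{m_0}\Big)^{\alpha/(2\alpha+d)}+\frac1{m_0},$$

*where $C$ does not depend on $n,\rho,k,\gamma,\eta$ or $m_0$.*

For example, suppose that a benchmark estimator of a bounded parameter has a limit law at some polynomial rate. Rounding it on a finer polynomial grid gives $\log k=O(\log n)$. With a pilot of polylogarithmic size, the validation study then has an estimator with the same rate and limit law. That law need not be normal, and the estimator need not have an influence function.

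#### 3.3.1 Connections to Semiparametric Theory and the Comparison of Experiments

Formula (2) is the augmented estimator of Robins, Rotnitzky and Zhao (1994), and the extensions in Theorem 2 follow its least favorable direction. Classical theory uses that direction along finite-dimensional submodels at the root-$n$ scale. Theorem 2 uses it at every $w$ at once, on much larger neighborhoods.

Asymptotic equivalence theory compares experiments for all bounded losses (Brown and Low, 1996; Grama and Nussbaum, 1998). It requires smoothness and can fail without it (Brown and Zhang, 1998). Section 4 shows that full equivalence fails here too.

The closest dimension-free comparison we know is the less noisy order of channels. It is characterized by $\chi^2$ inequalities (Makur and Polyanskiy, 2018) and is preserved under products (Polyanskiy and Wu, 2017). It orders divergences, but does not order attainable error probabilities. Fisher information is also known to govern weak observations in low-rank matrix models (Lesieur, Krzakala and Zdeborová, 2015).

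Our proof borrows two devices. Record replacement with a smoothed maximum appears in Chatterjee (2005). The stability of exponential weights underlies the mechanism of McSherry and Talwar (2007). The step we believe to be new is combining them with a control variate to make each replacement monotone.

### 3.4 Complex Validation Data Sampling Schemes

Validation is often carried out in waves, with later sampling guided by earlier results (McIsaac and Cook, 2015). For a rule $\kappa$, let $\bar\kappa(w)=\mathbb E_0\kappa$ be its validation fraction at $w$. Define

$$G(w)=\frac{p_0(1-p_0)}{(\mathbb E_0v)^2}.$$

**Theorem 4 (Adaptive validation).** *Under Assumptions 1 and 2, consider a validation study with $D$ waves and any finite menus. Let $\Delta$ be as in Theorem 2.*

1. *It reproduces within $D\Delta$ the benchmark study in which each menu entry $\kappa$ is replaced by its own $\lambda^-$.*
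2. *There is a choice of extensions, independent of the menus, over which it is reproduced within $D\Delta$ by the benchmark study with entries $(1-\eta)^{-3}G\bar\kappa$, provided these are at most one.*
3. *The rule $\kappa=\bar\kappa\,v/\mathbb E_0v$, when it is at most one, has $1/\lambda_0=1/(G\bar\kappa)+R^2$.*

The rule in part 3 is the allocation of Neyman (1938). At small validation fractions it has $\lambda_0\sim G\bar\kappa$, so the two bounds meet. One well-chosen chart review is then worth $G(w)$ benchmark reviews. Within this class of designs, Neyman allocation across the levels of $A^*$ is asymptotically optimal for all the decision problems we consider. Only the allocation across $W$ depends on the scientific question.

Barnatchez et al. (2024) also allow validation to depend on $X$ in an unknown way. The answer then changes completely.

**Theorem 5 (Unknown validation probabilities).** *Let Assumptions 1 and 2 hold, and let $X$ have a Lebesgue density under each law. Suppose that $\kappa$ is an unknown function of $X$ with values in $[\rho(1-\zeta),\rho(1+\zeta)]\subset(0,1]$. If $\delta\le c\zeta\eta/3$, then for every $n$, $k$ and loss, the minimax risk over $(P,\kappa)$ is at least $\mathcal R\{\mathsf B(\rho)\}$.*

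Any fixed relative uncertainty about $\kappa$ thus removes the whole local minimax gain. Some additional structure, such as the nuisance rate conditions of Barnatchez et al. (2024), is necessary. The proof uses a mixture in the style of Robins and Ritov (1997).

## 4 Sharpness

**Theorem 6.** *Let $q_0$ satisfy Assumption 1 and be constant in $w$, with $R^2>0$. Let $\kappa=\rho\in(0,1)$, and let $\delta\to0$.*

1. *There are constants $a,b>0$, models as in Assumption 2, and sample sizes with the following property. If $k=\lfloor e^{b/\delta}\rfloor$ and $\lambda\to\lambda_0$, then eventually one of $\mathsf V(\rho)$ and $\mathsf B(\lambda)$ fails to reproduce the other within $a$, even over the least favorable extensions.*
2. *Fix any $\lambda\in(\rho,1]$. If $\delta^2\log k\to\infty$, there are models as in Assumption 2 and sample sizes for which the smallest error within which $\mathsf V(\rho)$ reproduces $\mathsf B(\lambda)$ tends to one.*

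By part 1, the condition $\delta\log k\to0$ cannot be relaxed to $\delta\log k=O(1)$. By part 2, no imputation method can, in all models, turn the observed data into a data set distributed like a larger validation sample. The effective sample size is available for each analysis with sufficiently few outputs, but cannot be delivered as a single synthetic data set.

## 5 Data Example

For $n=1{,}907$ VCCC patients, Barnatchez et al. (2024) report exposure prevalence $0.123$ and error rates $0.420$ and $0.031$. We read these rates as $P(A=0\mid A^*=1)$ and $P(A=1\mid A^*=0)$, which matches the reported misclassification rate of $0.096$. Treating them as constant in $W$ gives $R^2\approx0.39$ and $G\approx2.09$.

Then $200$ random chart reviews correspond to about $307$ benchmark reviews, and $200$ Neyman-allocated reviews to about $386$. These figures illustrate the limiting formulas. Our error constants are too large to certify them at this sample size.

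## 6 Discussion

The variance of a single control variates correction determines the local value of an error-prone exposure for general decision problems. An investigator can plan a study as if there were no error-prone exposure and then convert the validation budget by (4).

The results have three limitations. First, the reproducing procedure comes from a minimax argument. For a given prior and loss the ordinary Bayes rule attains the bound, but we give no efficient general algorithm. Second, the converse is local and assumes independent sampling within each wave. Third, we do not determine the value of $A^*$ when $\log k$ lies between $\delta^{-1}$ and $\delta^{-2}$. The proof of Theorem 6 suggests that large deviations matter there, as they do in the large-sample comparisons of Mu et al. (2021).

## Web Appendix A: Proofs

### Reduction to Bayes Risks

Write an output as $j=(j_1,\dots,j_{D+1})$: the $D$ design choices followed by the final decision. Let $w$ and $o$ collect the values for all records, and let $o_{<\ell}$ denote the observations from waves before $\ell$. A procedure is described by its *plan*

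$$t(j\mid w,o)=\prod_{\ell=1}^{D+1}t_\ell(j_\ell\mid w,j_{<\ell},o_{<\ell}).$$

This is the sequence form used in game theory. If record $i$ belongs to wave $\ell(i)$, then

$$P(J=j,O=o\mid w)=t(j\mid w,o)\prod_iP(O_i=o_i\mid w_i,j_{\ell(i)}).\tag{A1}$$

A function $t$ is a plan exactly when it is nonnegative, sums to one over $j$, and satisfies the following condition for each $\ell$:

$$\sum_{j_{\ell+1},\dots,j_{D+1}}t(j\mid w,o)\ \text{ depends on }o\text{ only through }o_{<\ell}.\tag{A2}$$

Indeed, the $t_\ell$ are recovered as ratios of successive partial sums. For fixed $w$, plans therefore form a polytope.

**Lemma A1.** *Let $\vartheta=(P,L)$ range over any set of pairs, with $P\in\mathcal P$ and $L$ a function from outputs to $[0,1]$. Let $b_\vartheta$ be real numbers. If every finitely supported prior $\nu$ has Bayes risk at most $\sum_\vartheta\nu(\vartheta)b_\vartheta$, then one procedure has risk at most $b_\vartheta$ for every $\vartheta$.*

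*Proof.* Measurable maps from $w$ into the polytope form a convex, weak-\* compact subset of $L^\infty$ for the dominating measure. By (A1), each risk is affine and weak-\* continuous. For finitely many pairs, the risk vectors thus form a compact convex set. If it missed $\{r:r_\vartheta\le b_\vartheta\text{ for all }\vartheta\}$, a separating hyperplane would give a prior contradicting the hypothesis. The finite intersection property completes the proof. ∎

Taking $b_\vartheta$ constant shows that a minimax risk is the supremum of the Bayes risks over finitely supported priors.

### Proof of Theorem 1

Put $T=8KD\epsilon/\eta$. We may assume $T\log k\le1$, since otherwise the claim is trivial. We show that, for every finitely supported prior on pairs $\vartheta=(P,L)$,

$$\text{Bayes risk in }\mathsf E\ \le\ \text{Bayes risk in }\mathsf E'+T\log k.\tag{A3}$$

Given $J'$, Lemma A1 with $b_\vartheta=\mathbb E_PL(J')+T\log k$ then proves the theorem, by letting $L$ range over indicator functions.

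It suffices to prove (A3) conditionally on all the $W_i$. We fix them and drop them from the notation, which leaves a finite problem. Define the penalized risk of a plan as

$$\mathbb E\{L(J)+T\log t(J\mid O)\}.$$

The expectation of $\log t$ is minus a sum of expected entropies, and lies in $[-\log k,0]$. Hence it suffices to show that the minimal penalized risk is no larger in $\mathsf E$ than in $\mathsf E'$.

Consider a hybrid study in which each record is observed either as in $\mathsf E$ or as in $\mathsf E'$, and record $i$ is observed as in $\mathsf E'$. We show that switching record $i$ cannot increase the minimal penalized risk. Doing so $n$ times proves the claim.

**Step 1: the optimal plan.** Backward induction gives an optimal plan with

$$t_\ell(j_\ell\mid\text{history})\propto\exp\{-\Phi_{j_\ell}(\nu)/T\}.\tag{A4}$$

Here $\nu$ is the current posterior, and $\Phi_{j_\ell}(\nu)=\min_r\sum_\vartheta\nu(\vartheta)r(\vartheta)$. The minimum is over ways of continuing after $j_\ell$, and $r(\vartheta)$ is the expected loss plus the penalties for later choices. Thus $r(\vartheta)\in[-T\log k,1]\subset[-1,1]$. The set of available $r$ depends on earlier choices but not on earlier observations.

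We define this plan on null histories as follows. By condition 4, each value of $O_i'$ has positive probability under all laws or under none. Values of the second kind are treated as uninformative. If the other observations have probability zero under the prior, take $\nu$ to be the prior.

**Step 2: stability.** Change the value of $O_i'$, holding all choices and other observations fixed. Each later posterior is multiplied by $e^{\phi(\vartheta)}$ and renormalized. By condition 4, the range of $\phi$ has length at most $2\epsilon$. Along the path $\nu_x\propto\nu e^{x\phi}$, $0\le x\le1$,

$$\Big|\frac{d}{dx}\mathbb E_{\nu_x}r\Big|=|\operatorname{Cov}_{\nu_x}(r,\phi)|\le\epsilon .$$

So each $\Phi_{j_\ell}$ changes by at most $\epsilon$. By (A4), each $\log t_\ell$ changes by at most $2\epsilon/T$. At most $D$ choices follow record $i$.

Fix $j$ and the other observations $o_{-i}$. Set $f(o_i)=t(j\mid o_i,o_{-i})$ and $u=\min f>0$. We have shown that $\max f\le ue^{\eta/(4K)}$. Since $K\ge1$, this gives $|f-u|\le u\eta/(2K)$. Condition 3 and $\Gamma1=1$ now imply

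$$f,\ \Gamma f\in[u(1-\eta/2),\,u(1+\eta/2)].\tag{A5}$$

**Step 3: the corrected plan.** Define $\tilde t(j\mid\cdot,o_{-i})=\Gamma f$, using the map for $w_i$ and $j_{\ell(i)}$. It is positive by (A5).

For $\ell\ge\ell(i)$, the sum in (A2) leaves $j_{\ell(i)}$ fixed and so commutes with $\Gamma$. This proves (A2) for $\ell>\ell(i)$. For $\ell=\ell(i)$, that sum does not depend on $o_i$, so $\Gamma$ leaves it unchanged. The earlier partial sums and the total are then unchanged as well. Hence $\tilde t$ is a plan for the switched study.

**Step 4: comparison.** By (A1), the penalized risk of $t$ is a sum over $(\vartheta,j,o_{-i})$, with nonnegative weights, of

$$L(j)\,\mathbb E_Pf+T\,\mathbb E_P(f\log f).$$

The penalized risk of $\tilde t$ is the same sum with $\Gamma f$ in place of $f$. The first terms agree by condition 1. Let $\mu$ be the common mean of $f$ and $\Gamma f$. Since $(x\log x)''=1/x$, Taylor's theorem, (A5) and condition 2 give

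$$\begin{aligned}
\mathbb E_P(\Gamma f\log\Gamma f)&\le\mu\log\mu+\frac{(1-\eta)\operatorname{Var}_Pf}{2u(1-\eta/2)}\\
&\le\mu\log\mu+\frac{\operatorname{Var}_Pf}{2u(1+\eta/2)}\ \le\ \mathbb E_P(f\log f).
\end{aligned}$$

The middle step uses $(1-\eta)(1+\eta/2)\le1-\eta/2$. So the penalized risk does not increase. ∎

### Proof of Theorem 2

**Part 1.** A benchmark record takes the values $0$, $1$ or $\varnothing$ (not validated). For benchmark rate $\lambda$ and any working prediction $h$, define

$$\Gamma f=(1-\lambda)f(\varnothing)+\lambda\{(1-\hat A)f(0)+\hat Af(1)\}.$$

Then $\Gamma1=1$, and condition 1 follows from (3). We have $\hat A\in[1-1/\kappa,1/\kappa]$ and $\operatorname{Var}_Pf\ge\lambda\{f(1)-f(0)\}^2\operatorname{Var}_PA$. Therefore

$$K\le1+2\sup\frac\lambda\kappa,\qquad\operatorname{Var}_P\Gamma f\le\lambda\,\frac{\operatorname{Var}_P\hat A}{\operatorname{Var}_PA}\operatorname{Var}_Pf.\tag{A6}$$

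Take $h=h_0$ and $\lambda=\lambda^-$. A density ratio in $[1-\eta,1+\eta]$ changes every variance by a factor in that interval. So $\operatorname{Var}_P\hat A/\operatorname{Var}_PA\le(1-\eta)^{-2}/\lambda_0$, and condition 2 holds.

For either value of $a^*$, (4) and Assumption 1 give

$$\kappa(a^*)\sigma_0^2\ge\frac{q_0(0,a^*)\,q_0(1,a^*)}{q_0(0,a^*)+q_0(1,a^*)}\ge\frac c2 .\tag{A7}$$

Thus $\lambda_0/\kappa\le1/(2c)$. Since $c\le1/4$, we may take $K=1/(2c^2)$.

The likelihood ratio of a benchmark record against the reference is within $2\delta/c\le1/2$ of one. Since $\log\{(1+x)/(1-x)\}\le3x$ on $[0,1/2]$, condition 4 holds with $\epsilon=6\delta/c$. Theorem 1 gives the stated $\Delta$.

**Part 2.** We give an argument that also applies to Theorem 4. Suppose that $s(a,a^*,w)$ satisfies

$$\mathbb E_0s=0,\qquad\mathbb E_0(As)=1,\qquad|s|\le2/c.\tag{A8}$$

Extend each law in $\mathcal P_0$ by

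$$q_P=q_0\{1+(p_P-p_0)s\}.\tag{A9}$$

This has the correct law of $A$ given $W$, and lies in $\mathcal P$ because $2\delta/c\le\eta$. A record $O'$ of the validation study has likelihood ratio $1+(p_P-p_0)g$ against the reference, where $g=\mathbb E_0(s\mid O')$. So condition 4 again holds with $\epsilon=6\delta/c$.

Put $I=\mathbb E_0g^2$, and suppose also that

$$\mathbb E_0|g|\le I/(4c).\tag{A10}$$

For the benchmark with rate $\lambda=(1-\eta)^{-3}p_0(1-p_0)I$, define

$$\Gamma f=\mathbb E_0f+\mathbb E_0(fg)\,\frac{S(A-p_0)}{\lambda}.$$

Then $\Gamma1=1$ and $\mathbb E_P\Gamma f=\mathbb E_0f+(p_P-p_0)\mathbb E_0(fg)=\mathbb E_Pf$. By Cauchy–Schwarz and the density ratio bounds,

$$\operatorname{Var}_P\Gamma f\le I\operatorname{Var}_0(f)\,\frac{(1+\eta)p_0(1-p_0)}{\lambda}\le(1-\eta)\operatorname{Var}_Pf.$$

Since $p_0(1-p_0)\ge c$, (A10) gives

$$K\le1+\mathbb E_0|g|/\lambda\le1+1/(4c^2)\le1/(2c^2).$$

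By Theorem 1, this benchmark reproduces the validation study within $\Delta$ over the extensions (A9).

Now choose

$$s=\{h_0-p_0+(A-h_0)/\kappa\}/\sigma_0^2.$$

The two identities in (A8) follow from (4). The numerator equals $\{A-(1-\kappa)h_0-\kappa p_0\}/\kappa$, so (A7) gives $|s|\le2/c$. Here $g=(\hat A-p_0)/\sigma_0^2$ and $I=1/\sigma_0^2$, so $\lambda=\lambda^+$. Finally,

$$\mathbb E_0|\hat A-p_0|\le\mathbb E_0|h_0-p_0|+\mathbb E_0|A-h_0|\le1,$$

which gives (A10).

**Part 3.** Reproduction changes a risk by at most $\Delta$, and benchmark risks depend only on the law of $(W,A)$. Apply parts 1 and 2. ∎

### Proof of Theorem 3

Form histogram estimates from the pilot on cubes with side of order $(\log m_0/m_0)^{1/(2\alpha+d)}$. Use Chernoff's bound for the cube counts, Hoeffding's inequality within cubes, and a union bound. With probability at least $1-1/m_0$, the estimate of $p_P$ has uniform error at most

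$$\delta=C_1(\log m_0/m_0)^{\alpha/(2\alpha+d)}.$$

In case (b), the same holds simultaneously for the estimate $\hat h$ of $h_P=\mathbb E_P(A\mid A^*,W)$.

The histograms take finitely many values. For each value, we apply Theorem 1 to the laws in the model that satisfy these error bounds. Condition 4 holds for the benchmark with $\epsilon=2\delta/c$.

In case (a), take $h=A^*$. Then (3) gives $\operatorname{Var}_P\hat A\le\operatorname{Var}_PA/\lambda$.

In case (b), take $h=\hat h$. We have $c/2\le\mathbb E_P(A-h_P)^2\le\gamma\operatorname{Var}_PA$. Once $\delta^2\le\eta c/2$,

$$\mathbb E_P(A-\hat h)^2\le\mathbb E_P(A-h_P)^2+\delta^2\le(1+\eta)\gamma\operatorname{Var}_PA.$$

Hence $\operatorname{Var}_P\hat A\le\operatorname{Var}_PA/\{(1-\eta)\lambda\}$.

In both cases, (A6) at benchmark rate $(1-\eta)^2\lambda$ gives condition 2. It also gives $K\le3/\gamma$, because $\lambda/\rho\le1/\gamma$. Use the reproducing procedure for the observed histogram. The pilot is independent of the main study, so its failure adds at most $1/m_0$ to the error. ∎

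### Proof of Theorem 4

For part 1, use the map from part 1 of Theorem 2 for each menu entry, and apply Theorem 1 with $D$ waves.

For part 2, use (A9) with

$$s=\frac{A-h_0}{v\,\mathbb E_0v},$$

which does not depend on $\kappa$. We have $\mathbb E_0(s\mid A^*)=0$ and $\mathbb E_0(As)=1$. Since $h_0\in[c,1-c]$ and $c/2\le v^2\le1/4$, we also have $4c\le|s|\le2/c$. So (A8) holds.

For every menu entry, $g=Ss$ and $I=\bar\kappa/(\mathbb E_0v)^2$. The lower bound on $|s|$ gives (A10). The map from part 2 of Theorem 2 therefore applies to each entry, with $p_0(1-p_0)I=G\bar\kappa$.

Part 3 follows by substitution in (4). ∎

### Proof of Theorem 5

Fix a finitely supported prior on $\mathcal P_0$ and a number $\beta>0$. Partition the covariate space into finitely many cells, each of probability at most $\beta$ under every law in the support. Give the cells independent uniform signs, and let $\xi(x)$ be the sign at $x$.

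Write $r_0(a,w)=P_0(A^*=1\mid A=a,W=w)$. Define

$$\kappa(x)=\rho\{1+\zeta\xi(x)\},\qquad P(A^*=1\mid A=a,W=w)=r_0(a,w)+\{\xi(x)-\zeta\}b_P(w),$$

where

$$b_P=(1-\rho)(p_P-p_0)\{r_0(1,\cdot)-r_0(0,\cdot)\}/\zeta.$$

The change from $r_0\in[c,1-c]$ is at most $2\delta/\zeta\le c$, so these are probabilities. Moreover $|q_P-q_0|\le3\delta/\zeta\le c\eta$, so the extensions lie in $\mathcal P$.

With probability at least $1-n^2\beta$, the $X_i$ occupy different cells, and their signs are then independent. Averaging over the sign of one record gives

$$\begin{aligned}
P(S=1,A=a\mid W)&=\rho\,P(A=a\mid W),\\
P(S=1,A=a,A^*=1\mid W)&=\rho\,P(A=a\mid W)\,r_0(a,W),\\
P(S=0,A^*=1\mid W)&=(1-\rho)\sum_aP(A=a\mid W)\,r_0(a,W)-\zeta b_P(W)\\
&=(1-\rho)\,P_0(A^*=1\mid W).
\end{aligned}$$

Such a record can be generated from a record of $\mathsf B(\rho)$ using only $q_0$. The Bayes risk is therefore at least that in $\mathsf B(\rho)$ minus $n^2\beta$. Let $\beta\to0$, take the supremum over priors, and apply Lemma A1 to $\mathsf B(\rho)$. ∎

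### Proof of Theorem 6

In both parts, $W$ is uniform on a finite set and $p_P(w)=p_0+\delta\xi_w$, with $\xi_w\in\{-1,1\}$. We put the uniform prior on the signs. They remain independent given the data.

**Part 1.** Use the least favorable extensions of Theorem 2. In either study, a record has likelihood ratio $1+\delta\xi_Wg$, where

$$g=\frac{\hat A-p_0}{\sigma_0^2}\ \text{ in }\mathsf V(\rho),\qquad g=\frac{S(A-p_0)}{p_0(1-p_0)}\ \text{ in }\mathsf B(\lambda).$$

The first score is never zero: $R^2>0$ implies $h_0\ne p_0$, and $\hat A\notin(0,1)$ on validated records. At $\lambda=\lambda_0$, the second score is zero with probability $1-\lambda_0>0$.

The two limiting functions $\Psi(u)=\mathbb E_0e^{ug}-1$ therefore differ, and so do their Legendre transforms $\Psi^*$. Each score is bounded, has mean zero and takes both signs. So each $\Psi^*$ is finite and continuous, vanishes at zero, and increases on the positive axis.

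Reversing the signs of $\xi$ and $g$ if needed, we can label the studies 1 and 2 and find $0<x_2<x_1$ and $b>0$ such that

$$\Psi_1^*(x_1)<b<\Psi_2^*(x_2).$$

Let $W$ take $k=\lfloor e^{b/\delta}\rfloor$ values, and let $n=\lfloor k/\delta\rfloor$. The task is to output a value $J$ with $\xi_J=1$. The posterior log odds of $\xi_w=1$ are

$$Z_w=\sum_{i:W_i=w}\log\frac{1+\delta g_i}{1-\delta g_i}.$$

In study 2, for each fixed $u>0$,

$$\mathbb E\exp\{uZ_w/(2\delta)\}\le\exp[\{\Psi_2(u)+o(1)\}/\delta].$$

Chernoff's bound and a union bound give $\max_wZ_w\le2x_2$ with probability tending to one. Every procedure therefore succeeds with probability at most $\operatorname{expit}(2x_2)+o(1)$.

In study 1, use only the first $n'$ records, where $n'$ is Poisson with mean $n-n^{2/3}$. Since $P(n'>n)\to0$, we may analyze this as an untruncated Poisson sample. The resulting $Z_w$ are independent, and

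$$\delta\log\mathbb E\exp\{uZ_w/(2\delta)\}\to\Psi_1(u)\quad\text{for every real }u.$$

When such a limit is finite and differentiable everywhere, the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) gives

$$\liminf\delta\log P(Z_w/2>x_1)\ge-\inf_{x>x_1}\Psi_1^*(x)=-\Psi_1^*(x_1).$$

Hence $\max_wZ_w>2x_1$ with probability tending to one. Choosing the maximizer succeeds with probability at least $\operatorname{expit}(2x_1)-o(1)$.

Study 2 thus cannot reproduce study 1 within any fixed $a<\operatorname{expit}(2x_1)-\operatorname{expit}(2x_2)$.

**Part 2.** Let $W$ take $M=\lfloor\log_3k\rfloor$ values, so that $M\delta^2\to\infty$. Choose $\beta>0$ with $\lambda(1-e^{-\beta})>\rho\beta$, and let $n=\lfloor\beta M\rfloor$. Use (A9) with $s=(A-h_0)/\mathbb E_0v^2$, which satisfies (A8). Outputs are vectors $z\in\{-p_0,0,1-p_0\}^M$.

In $\mathsf B(\lambda)$, let $z_w=S_i(A_i-p_0)$ for the first record with $W_i=w$, and let $z_w=0$ if there is none. The fraction of occupied values tends to $1-e^{-\beta}$ in probability. Hence

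$$\sum_w\xi_wz_w=M\delta\{\lambda(1-e^{-\beta})+o_P(1)\}.\tag{A11}$$

In $\mathsf V(\rho)$, the two possible laws of one record are at total variation distance $\delta\,\mathbb E_0|Ss|=2\rho\delta$. Let $\mu_w$ be the posterior mean of $\xi_w$, and let $n_w$ count the records at $w$.

Given all the $W_i$, the $\mu_w$ are independent with mean zero. Also, $\mathbb E|\mu_w|$ equals the total variation distance between the two laws of the data at $w$, which is at most $2\rho\delta n_w$. For any output,

$$\sum_w\mu_wz_w\le\sum_w\{(1-p_0)\mu_w^++p_0\mu_w^-\}\le n\rho\delta+O_P(\sqrt M).$$

Given the data and the output, $\sum_w(\xi_w-\mu_w)z_w$ has mean zero and variance at most $M$. So, uniformly over procedures,

$$\sum_w\xi_wz_w\le M\delta\{\rho\beta+o_P(1)\}.\tag{A12}$$

Consider the event that $\sum_w\xi_wz_w/(M\delta)$ exceeds the midpoint of the constants in (A11) and (A12). Its prior-averaged probability tends to one for the benchmark procedure, and to zero for every procedure in $\mathsf V(\rho)$. The supremum over $\xi$ of the total variation distance between the output laws therefore tends to one. ∎
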